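# Sensory capacity and efficiency: a sharp tradeoff for linear sensors of any dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Hartich, Barato and Seifert showed, assuming the existence of an ideal memory, that a sensor with sensory capacity $C=1$ has efficiency $\eta\le1/2$. We prove quantitative versions of this tradeoff, with no assumption about a memory, for stationary linear bipartite Langevin systems with nondegenerate noise, learning rate $l>0$ and $\eta\ge1/2$. Signal and sensor may have any finite dimension. With or without feedback, $C^2\le4\eta(1-\eta)[1+(1-C)\sigma_{\rm x}/l]$, where $\sigma_{\rm x}$ is the entropy production of the signal, and this bound is sharp. For an equilibrium signal without feedback it becomes $C\le2\sqrt{\eta(1-\eta)}$, which had been derived for two variables and observed numerically for three. A driven signal can violate this last relation. However, in the absence of feedback, $1-C\ge(\eta-1/2)^3/9$ for any strength of driving, and $C\le[2+o(1)]\sqrt{1-\eta}$ uniformly as $\eta\to1$. The exponent 3 and the prefactor 2 are optimal.

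## I. Introduction

Stochastic thermodynamics relates the acquisition of information to dissipation [1]. For bipartite systems this relation takes the form of a second law for each subsystem [2–4]. In particular, the rate $l$ at which a sensor learns about a signal cannot exceed the entropy production $\sigma_{\rm y}$ of the sensor, which defines the efficiency $\eta=l/\sigma_{\rm y}$ [5]. The learning rate is also bounded by the transfer entropy rate $\mathcal T$.

Hartich, Barato and Seifert [6] introduced the sensory capacity $C=l/\mathcal T$. Their main result is that $C=1$ implies $\eta\le1/2$, provided a fictitious memory can store all the relevant history of the sensor. It places no restriction on a sensor with $C<1$. For a linear model with two variables they also derived $C\le2\sqrt{\eta(1-\eta)}$, and their numerics suggested that this bound persists for $\eta\ge1/2$ when one memory variable is added.

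Matsumoto and Sagawa [7] later proved that a sufficient statistic has $C=1$. They also discussed the identity $\overline C=4\eta(1-\eta)$ for linear systems with two variables. Here $\overline C\le C$ is a single time step version of the capacity, so this identity gives no upper bound on $C$. Chétrite et al. [8] extended the sensory capacity to systems that are not bipartite.

In this paper we consider all stationary linear bipartite Langevin systems with nondegenerate noise, $l>0$ and $\eta\ge1/2$. Our main result is the sharp inequality

$$
C^2\le4\eta(1-\eta)\left[1+(1-C)\frac{\sigma_{\rm x}}{l}\right], \tag{1}
$$

where $\sigma_{\rm x}$ is the entropy production of the signal. It holds in any dimension and allows feedback from the sensor to the signal. Whenever $\sigma_{\rm x}\le0$, and in particular for an equilibrium signal without feedback, it gives

$$
C\le2\sqrt{\eta(1-\eta)}. \tag{2}
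$$

This proves the relation observed in [6], for every linear network of receptors and memories.

Inequality (1) weakens as the signal is driven harder, and we show that (2) can then fail. Nevertheless, every such system without feedback fulfills

$$
1-C\ge\tfrac19\left(\eta-\tfrac12\right)^3 \tag{3}
$$

and

$$
C^{-1/2}\ge[4\eta(1-\eta)]^{-1/4}-\tfrac12, \tag{4}
$$

whatever the value of $\sigma_{\rm x}$. The exponent in (3) is optimal, and (4) is sharp to leading order as $\eta\to1$. Unlike the implication in [6], our results are restricted to linear systems. A two-state example shows that some restriction is necessary.

Our proofs build on the information balance of the Kalman–Bucy filter [9,10] and on the relation between learning rate and time-reversed transfer entropy [8,11]. The comparison with a second sensor that leads to (4) is inspired by the fictitious memory of [6].

Section II contains the definitions. In Sec. III we solve the models that show the limits of the bounds, and in Sec. IV we prove (1), (3) and (4). We conclude in Sec. V. Three calculations are given in the appendices.

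## II. Linear bipartite processes and sensory capacity

### A. Definition of linear bipartite systems

The signal $x\in\mathbb R^{n_{\rm x}}$ and the sensor $y\in\mathbb R^{n_{\rm y}}$ form a vector $z=(x,y)$ that obeys

$$
\dot z=F+\xi,\qquad F=-\mathbf Mz,\qquad
\mathbf M=\begin{pmatrix}A&-G\\-K&B\end{pmatrix}. \tag{5}
$$

All variables are even under time reversal. The matrix $\mathbf M$ is stable, i.e., its eigenvalues have positive real parts. The block $G$ describes feedback.

The Gaussian noise has correlations $\langle\xi_t\xi_{t'}^\top\rangle=2\mathbf D\delta(t-t')$, where $\mathbf D={\rm diag}(D_{\rm x},D_{\rm y})$ is positive definite. Separate linear transformations of $x$ and $y$ leave all the rates below unchanged. We therefore set $\mathbf D=I$, except in the examples.

The stationary density $\rho$ is Gaussian, with covariance $\Sigma$ given by $\mathbf M\Sigma+\Sigma\mathbf M^\top=2I$. The local mean velocity $v\equiv F-\nabla\ln\rho$ fulfills $\nabla\cdot(\rho v)=0$. Integration by parts gives, for every polynomial $\phi$,

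$$
\langle v\,\phi\rangle=\langle F\phi\rangle+\langle\nabla\phi\rangle,\qquad
\langle v\cdot\nabla\phi\rangle=0. \tag{6}
$$

For matrices, $|\cdot|$ denotes the Frobenius norm and $\|\cdot\|$ the operator norm. Inequalities between symmetric matrices refer to their quadratic forms.

### B. Learning rate and entropy production

The learning rate and the two contributions to the entropy production are [6]

$$
l\equiv\langle v_{\rm y}\cdot\nabla_y\ln\rho(x|y)\rangle,\qquad
\sigma_{\rm x}\equiv\langle v_{\rm x}\cdot F_{\rm x}\rangle,\qquad
\sigma_{\rm y}\equiv\langle v_{\rm y}\cdot F_{\rm y}\rangle. \tag{7}
$$

Let $Q$ be the covariance of $x$ given $y$, so that $Q^{-1}$ is the upper left block of $\Sigma^{-1}$. Equation (6) with $\phi=\ln\rho(y)$ and $\phi=\ln\rho$ leads to

$$
l=\langle v_{\rm y}\cdot\nabla_y\ln\rho\rangle
=-\langle v_{\rm x}\cdot\nabla_x\ln\rho\rangle
={\rm tr}\,Q^{-1}-{\rm tr}\,A. \tag{8}
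$$

Hence,

$$
\langle|v_{\rm y}|^2\rangle=\sigma_{\rm y}-l,\qquad
\langle|v_{\rm x}|^2\rangle=\sigma_{\rm x}+l. \tag{9}
$$

We assume $l>0$. Both quantities in (9) are then positive, and $0<\eta<1$.

### C. Sensory capacity and transfer entropy rate

We use two standard results. First, the covariance $P\le Q$ of $x_t$ given the trajectory $\{y_{t'}\}_{t'\le t}$ solves the stationary Kalman–Bucy equation [12]

$$
AP+PA^\top+\tfrac12PK^\top KP=2I. \tag{10}
$$

The blocks $G$ and $B$ do not appear because they multiply the observed variable. Equation (10) excludes a null vector of $P$, so $P>0$.

Second, the transfer entropy rate from signal to sensor is one quarter of the mean square error made in estimating $F_{\rm y}$ from this trajectory [8,10,13],

$$
\mathcal T=\tfrac14{\rm tr}\,KPK^\top. \tag{11}
$$

It is convenient to define

$$
u\equiv\frac{\sigma_{\rm y}-l}{l}=\frac1\eta-1,\qquad
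w\equiv\frac{\sigma_{\rm x}+l}{l},\qquad
\tau\equiv\frac{\mathcal T-l}{l}=\frac1C-1. \tag{12}
$$

The condition $\eta\ge1/2$ means $u\le1$. Inequality (1) reads $(1+u)^2\le4u(1+\tau)(1+w\tau)$, or equivalently

$$
(1-u)^2\le4u\tau\,[1+w(1+\tau)]. \tag{13}
$$

### D. Sensor without feedback

For $G=0$ both $A$ and $B$ are stable. The signal is then a Markov process with entropy production $\sigma_{\rm x}$, which vanishes in equilibrium. We denote its covariance by $\Sigma_{\rm x}$ and the drift matrix of its time reversal by $\tilde A\equiv\Sigma_{\rm x}A^\top\Sigma_{\rm x}^{-1}$. They fulfill $\tilde A\Sigma_{\rm x}+\Sigma_{\rm x}\tilde A^\top=2I$.

Let $\langle y|x\rangle=Hx$, and let $R$ be the covariance of $y$ given $x$. The remaining blocks of the equation for $\Sigma$ are

$$
BH+H\tilde A=K,\qquad BR+RB^\top=2I+2HH^\top. \tag{14}
$$

The first expression in (8) becomes

$$
l={\rm tr}\,B-{\rm tr}\,R^{-1}={\rm tr}\,H^\top R^{-1}H. \tag{15}
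$$

If $2S(\omega)$ is the spectral density of $Kx$, the transfer entropy rate takes the familiar form

$$
\mathcal T=\frac1{4\pi}\int\ln\det[I+S(\omega)]\,{\rm d}\omega, \tag{16}
$$

as verified in Appendix B. All frequency integrals run over the real line.

## III. Sensory capacity and efficiency for model systems

### A. Bare sensor with feedback

We first show that (1) cannot be improved. Fix target values $0<u\le1$ and $w>0$, and set $k=1+u$, $D=u/w$ and $\alpha=D-u$. Consider the scalar equations

$$
\dot x=-\alpha(x-y)-\epsilon x+\xi^{\rm x},\qquad
\dot y=k(x-y)+\xi^{\rm y}, \tag{17}
$$

with $D_{\rm x}=D$ and $D_{\rm y}=1$. The drift matrix has trace $D+1+\epsilon$ and determinant $\epsilon k$, so it is stable for $\epsilon>0$.

With $r=x-y$, the stationary moments fulfill

$$
\langle ry\rangle=-\frac1k,\qquad
\langle r^2\rangle=\frac{D+1+\epsilon/k}{D+1+\epsilon},\qquad
\lim_{\epsilon\to0}\epsilon\langle y^2\rangle=\frac{D+u^2}{k}.
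$$

For $\epsilon\to0$ we thus have $Q\to1$, and

$$
l\to D-\alpha=u,\qquad
\sigma_{\rm y}\to k^2-k=u(1+u),\qquad
\sigma_{\rm x}\to\frac{\alpha^2}{D}-\alpha=u(w-1).
$$

The first two ratios in (12) therefore converge to their targets. By (10) and (11), the limiting transfer entropy rate solves $4\mathcal T(\mathcal T+\alpha)=Dk^2$. Inserting $\mathcal T=u(1+\tau)$ gives $4u(1+\tau)(1+w\tau)=(1+u)^2$.

Hence, equality in (1) is approached for every $\eta\in[1/2,1)$ and every $\sigma_{\rm x}/l>-1$. For $w=1$ we have $\alpha=0$, and (17) is the bare sensor of [6] following an equilibrium signal. Thus (2) is also sharp.

### B. A driven signal increases sensory capacity

We now take a scalar sensor with $B=D_{\rm y}=1$ and no feedback. For small $\delta>0$ let $\kappa\equiv\sqrt{1-5\delta^2}$, and choose

$$
\tilde A=\begin{pmatrix}\epsilon&0\\0&3\delta\end{pmatrix},\qquad
D_{\rm x}=\begin{pmatrix}1+\epsilon&1\\1&1+\epsilon\end{pmatrix},\qquad
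K=\left(\tfrac23,\ \kappa-\tfrac23\right).
$$

The signal is the time reversal of the stationary process with drift matrix $\tilde A$ and noise matrix $D_{\rm x}$. For $\epsilon>0$ it is a stable linear process with the same nondegenerate noise matrix.

A scalar spectrum is invariant under time reversal, so $S=|K(i\omega+\tilde A)^{-1}D_{\rm x}^{1/2}|^2$. Equations (14) and (15) give $l=N/(1+N)$, with $N=|K(I+\tilde A)^{-1}D_{\rm x}^{1/2}|^2$. In Fourier space $F_{\rm y}=(i\omega Kx-\xi^{\rm y})/(1+i\omega)$, which implies

$$
\sigma_{\rm y}=\langle F_{\rm y}^2\rangle-1=\frac1\pi\int\frac{\omega^2S}{1+\omega^2}\,{\rm d}\omega .
$$

For $\epsilon\to0$ we find

$$
1+S\to\frac{(\omega^2+1)(\omega^2+4\delta^2)}{\omega^2(\omega^2+9\delta^2)},\qquad
N\to\left(\frac{\kappa+2\delta}{1+3\delta}\right)^2.
$$

Since $\omega^2S$ is uniformly bounded, dominated convergence applies to $\sigma_{\rm y}$ and to (16). The limits are

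$$
\mathcal T=\frac{1-\delta}2,\qquad
\sigma_{\rm y}=1-\frac{5\delta}3,\qquad
\mathcal T-l=\frac{\delta(\kappa-1+3\delta^2)}{\kappa-6\delta^2}. \tag{18}
$$

Consequently, $\eta=1/2+\delta/3+O(\delta^2)$ and $1-C=\delta^3+O(\delta^4)$. Taking $\epsilon$ small enough for each $\delta$, we obtain systems with $\eta\downarrow1/2$ and

$$
1-C=[27+o(1)]\left(\eta-\tfrac12\right)^3.
$$

The exponent in (3) can therefore not be lowered. These systems also violate (2), which would require $1-C\ge2(\eta-1/2)^2$.

### C. Two-state sensor

The model of [14] explains why we restrict the class of processes. A binary signal flips with rate 1. A binary sensor flips with rate $k$ if it disagrees with the signal and with rate $k'$ otherwise. The probability of disagreement is $p=(1+k')/(2+k+k')$, and the mean flip rate is $\bar k=pk+(1-p)k'$. The expressions for jump processes in [6] give

$$
l=(1-2p)\ln\frac{1-p}p,\qquad \sigma_{\rm y}=(1-2p)\ln\frac k{k'},
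$$

$$
l\le\mathcal T\le pk\ln\frac k{\bar k}+(1-p)k'\ln\frac{k'}{\bar k}.
$$

For $k'=1/\ln k$ and $k\to\infty$, all these quantities are asymptotic to $\ln k$. Both $C$ and $\eta$ tend to 1, so (1)–(4) do not extend to arbitrary jump processes.

## IV. Tradeoff between sensory capacity and efficiency

### A. General proof of the sharp tradeoff

We now prove that *every system (5) with $l>0$ and $\eta\ge1/2$ fulfills (1)*. The idea is to diagonalize the uncertainties $P$ and $Q$ simultaneously. Although the resulting modes are dynamically coupled, each of them obeys its own tradeoff.

Choose a basis $f_i$ of $\mathbb R^{n_{\rm x}}$ with

$$
f_i^\top Qf_j=\delta_{ij},\qquad Pf_i=p_ig_i,\qquad g_i\equiv Qf_i,\qquad 0<p_i\le1.
$$

Then $Q^{-1}=\sum_if_if_i^\top$ and $P=\sum_ip_ig_ig_i^\top$.

Write $\langle x|y\rangle=Ly$. The variables $e_i\equiv f_i\cdot(x-Ly)$ are orthonormal and independent of $y$. Their gradients are $\nabla_xe_i=f_i$ and $\nabla_ye_i=-s_i$, with $s_i\equiv L^\top f_i$. The first relation in (6) gives

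$$
j_i\equiv\langle v_{\rm x}e_i\rangle=f_i-Ag_i,\qquad
b_i\equiv\langle v_{\rm y}e_i\rangle=Kg_i-s_i .
$$

The second relation, with $\phi=e_i^2/2$, gives $j_i\cdot f_i=b_i\cdot s_i$. We define

$$
l_i\equiv b_i\cdot s_i=j_i\cdot f_i,\qquad
\mathcal T_i\equiv\tfrac14p_i|Kg_i|^2,\qquad d_i\equiv|f_i|^2 .
$$

Since $\nabla_y\ln\rho(x|y)=\sum_ie_is_i$, we have $l=\sum_il_i$. From (11), $\mathcal T=\sum_i\mathcal T_i$.

Multiplying (10) by $f_i^\top$ from the left and $f_i$ from the right, and using $f_i\cdot Ag_i=d_i-l_i$, we obtain

$$
p_i(d_i+\mathcal T_i-l_i)=d_i. \tag{19}
$$

In particular $\mathcal T_i\ge l_i$ for every $i$, which recovers $\mathcal T\ge l$. Furthermore,

$$
|s_i-b_i|^2=|Kg_i|^2-4l_i=\frac{4\mathcal T_i}{p_i}-4l_i
=4(\mathcal T_i-l_i)\left(1+\frac{\mathcal T_i}{d_i}\right).
$$

For the modes with $l_i>0$ we set

$$
u_i\equiv\frac{|b_i|^2}{l_i}>0,\qquad w_i\equiv\frac{l_i}{d_i}>0,\qquad
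\tau_i\equiv\frac{\mathcal T_i-l_i}{l_i}\ge0 .
$$

The Cauchy–Schwarz inequality applied to $l_i-|b_i|^2=b_i\cdot(s_i-b_i)$ then yields

$$
(1-u_i)^2\le4u_i\tau_i\,[1+w_i(1+\tau_i)]. \tag{20}
$$

It remains to combine the modes. By (9) and Bessel's inequality, $\sum_i|b_i|^2\le lu$ and $\sum_i|j_i|^2\le lw$. Moreover, $l_i^2\le d_i|j_i|^2$. Denoting the sum over modes with $l_i>0$ by a prime, we have

$$
{\sum}'l_iu_i\le lu,\qquad{\sum}'l_iw_i\le lw,\qquad
{\sum}'l_i\tau_i\le l\tau,\qquad l_+\equiv{\sum}'l_i\ge l. \tag{21}
$$

With $(\cdot)_+$ denoting the positive part, define

$$
\varphi(u)\equiv\frac{(1-u)_+^2}{4u},\qquad
\Psi(u,\tau)\equiv\frac{[\varphi(u)-\tau]_+}{\tau(1+\tau)}\qquad(u,\tau>0).
$$

The function $\Psi$ is nonincreasing in each argument and, as shown in Appendix A, jointly convex. Inequality (20) implies $w_i\ge\Psi(u_i,\tau_i+\epsilon)$ for every $\epsilon>0$. Jensen's inequality and (21) lead to

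$$
w\ge{\sum}'\frac{l_i}{l_+}\Psi(u_i,\tau_i+\epsilon)\ge\Psi(u,\tau+\epsilon).
$$

Hence $\varphi(u)\le(\tau+\epsilon)[1+w(1+\tau+\epsilon)]$. For $u\le1$, the limit $\epsilon\to0$ gives (13), which completes the proof of (1).

### B. Tradeoff for arbitrary driving: high capacity

Next we prove that *every system (5) with $G=0$, $l>0$ and $\eta\ge1/2$ fulfills (3)*. We relate both $\sigma_{\rm y}-2l$ and $\mathcal T-l$ to response functions of the time-reversed process.

Let $J\equiv R^{-1}$, $c\equiv JH$ and $a\equiv2J-B$. The lower block row of $\Sigma^{-1}$ is $(-c,J)$. The time-reversed process therefore has the drift matrix

$$
\tilde{\mathbf M}=\Sigma\mathbf M^\top\Sigma^{-1}=2\Sigma^{-1}-\mathbf M
=\begin{pmatrix}2Q^{-1}-A&-2c^\top\\K-2c&a\end{pmatrix}. \tag{22}
$$

Equations (14) and (15) become

$$
Ja+a^\top J=2J^2-2cc^\top,\qquad
l={\rm tr}\,c^\top J^{-1}c={\rm tr}\,J-{\rm tr}\,a. \tag{23}
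$$

The reversed force on the sensor is $Ez=\nabla_y\ln\rho-v_{\rm y}$, where $-E$ is the lower block row of (22). By (8), (9) and (23), its mean square is ${\rm tr}\,a+\sigma_{\rm y}-2l$. Its responses to the signal noise and to the sensor noise are the two blocks of

$$
(\chi,m)\equiv E(i\omega+\tilde{\mathbf M})^{-1}.
$$

Parseval's identity then gives

$$
\sigma_{\rm y}-2l=\frac1\pi\int\left(|m|^2+|\chi|^2\right){\rm d}\omega-{\rm tr}\,a. \tag{24}
$$

The second block column of $(\chi,m)(i\omega+\tilde{\mathbf M})=E$ provides the constraint

$$
m(i\omega+a)-2\chi c^\top=-a. \tag{25}
$$

Define $Y\equiv(I+m)(I+m)^\dagger+\chi\chi^\dagger$ and $\gamma^2\equiv{\rm tr}\,\chi^\dagger Y^{-1}\chi$. In Appendix B we show that $Y>0$ for $\omega\ne0$ and that

$$
\frac1{4\pi}\int\gamma^2\,{\rm d}\omega\le\mathcal T-l. \tag{26}
$$

A high capacity thus forces the response $\chi$ to be small relative to the fluctuations of the sensor.

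For $0<\epsilon<1$ we introduce the matrix $Z\equiv(a^\top a+4\epsilon^2cc^\top)^{1/2}$. Expanding $(a-2\epsilon^2J)^\top(a-2\epsilon^2J)\ge0$ with (23) gives $Z^2\ge4\epsilon^2(1-\epsilon^2)J^2$. Since the square root is operator monotone [15],

$$
Z\ge2\epsilon\sqrt{1-\epsilon^2}\,J>0. \tag{27}
$$

As shown in Appendix C, the constraint (25) implies, for every $\omega\neq0$,

$$
|m|^2+|\chi|^2\ge{\rm tr}\,a(\omega^2+Z^2)^{-1}a^\top-\frac{7\gamma^2}{4\epsilon^2}. \tag{28}
$$

Integrating (28) and using (24) and (26), we obtain

$$
2l-\sigma_{\rm y}\le{\rm tr}\,a-{\rm tr}\,aZ^{-1}a^\top+\frac7{\epsilon^2}(\mathcal T-l). \tag{29}
$$

The inequality ${\rm tr}\,(a-Z)Z^{-1}(a-Z)^\top\ge0$, followed by (27) and (23), yields

$$
{\rm tr}\,a-{\rm tr}\,aZ^{-1}a^\top
\le\tfrac12\left({\rm tr}\,Z-{\rm tr}\,aZ^{-1}a^\top\right)
=2\epsilon^2\,{\rm tr}\,c^\top Z^{-1}c
\le\frac{\epsilon\,l}{\sqrt{1-\epsilon^2}} .
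$$

Let $\theta\equiv2-1/\eta$ and $h\equiv\epsilon/\sqrt{1-\epsilon^2}$. Dividing (29) by $l$ gives

$$
\theta\le h+7(1+h^{-2})\,\tau\qquad\text{for every }h>0 .
$$

The case $\eta=1/2$ of (3) is trivial. For $\eta>1/2$ we choose $h=2\theta/3$, which leads to $\tau\ge4\theta^3/(189+84\theta^2)$. Since $2\eta-1\le\theta\le1$,

$$
1-C=\frac\tau{1+\tau}\ge\frac{4\theta^3}{189+84\theta^2+4\theta^3}
\ge\frac{32}{277}\left(\eta-\tfrac12\right)^3 .
$$

As $32/277>1/9$, inequality (3) follows.

### C. Tradeoff for arbitrary driving: high efficiency

Finally, we prove that *every system (5) with $G=0$, $l>0$ and $\eta\ge1/2$ fulfills (4)*. We compare the sensor with a slower one, in which $B$ is replaced by $\lambda B$, with $\lambda\equiv\sqrt u\le1$. By (10) and (11), both sensors have the same transfer entropy rate.

For a matrix $N\ge0$ define

$$
\mathcal R(N)\equiv2\int_0^\infty e^{-Bt}(I+N)e^{-B^\top t}\,{\rm d}t,\qquad
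\Lambda(N)\equiv{\rm tr}\,N\mathcal R(N)^{-1}={\rm tr}\,B-{\rm tr}\,\mathcal R(N)^{-1}.
$$

By (14) and (15), $R=\mathcal R(HH^\top)$ and $l=\Lambda(HH^\top)$. The slower sensor has conditional mean $H'x$, with $\lambda BH'+H'\tilde A=K$, and learning rate $\lambda\Lambda(H'H'^\top)\le\mathcal T$.

The map $\mathcal R$ is monotone. The second expression for $\Lambda$ therefore shows that $\Lambda$ is monotone. The first shows that it is subadditive and that $\Lambda(sN)\le s\Lambda(N)$ for $s\ge1$. With $\Delta\equiv H/\lambda-H'$ we have, for every $s>0$,

$$
HH^\top/\lambda^2\le(1+s)H'H'^\top+(1+s^{-1})\Delta\Delta^\top .
$$

Applying $\Lambda$ and minimizing over $s$ gives

$$
\sqrt{\lambda\Lambda(HH^\top/\lambda^2)}\le\sqrt{\mathcal T}+\sqrt{\lambda\Lambda(\Delta\Delta^\top)}. \tag{30}
$$

We first bound the last term. From (14), $\lambda B\Delta+\Delta\tilde A=(\lambda^{-1}-1)H\tilde A$, so that

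$$
\Delta=(\lambda^{-1}-1)\int_0^\infty e^{-\lambda Bt}H\tilde Ae^{-\tilde At}\,{\rm d}t .
$$

Because $\langle v_{\rm y}|x\rangle=(K-BH)x=H\tilde Ax$, equation (9) implies

$$
\int_0^\infty|H\tilde Ae^{-\tilde At}|^2\,{\rm d}t=\tfrac12\langle|H\tilde Ax|^2\rangle\le\tfrac12lu .
$$

The rows of $e^{-\lambda Bt}$, as functions of $t\ge0$, have the Gram matrix $\mathcal R(0)/(2\lambda)$. Bessel's inequality thus yields

$$
\lambda\Lambda(\Delta\Delta^\top)\le\lambda\,{\rm tr}\,\Delta^\top\mathcal R(0)^{-1}\Delta
\le\tfrac14(\lambda^{-1}-1)^2\,lu\le\tfrac14l. \tag{31}
$$

For the left-hand side of (30), choose a basis $f_i$, now of $\mathbb R^{n_{\rm y}}$, with

$$
f_i^\top Rf_j=\delta_{ij},\qquad Rf_i=(1+\nu_i)\mathcal R(0)f_i,\qquad\nu_i\ge0 .
$$

Let $\mu_i\equiv|H^\top f_i|^2$, so that $\sum_i\mu_i=l$. The Lyapunov equations for $\mathcal R(0)$ and $R$ give

$$
f_i^\top BRf_i=(1+\nu_i)|f_i|^2=|f_i|^2+\mu_i ,
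$$

and hence $\mu_i=\nu_i|f_i|^2$.

The variables $\zeta_i\equiv f_i\cdot(y-Hx)$ are orthonormal, and (6) gives $\langle v_{\rm y}\zeta_i\rangle=f_i-BRf_i$. The scalar product of this vector with $f_i$ is $-\mu_i$, so its squared length is at least $\mu_i\nu_i$. Therefore $\sum_i\mu_i\nu_i\le lu$.

In this basis $\mathcal R(HH^\top/\lambda^2)$ is diagonal, with entries $(1+\nu_i/\lambda^2)/(1+\nu_i)$. The function $(1+\nu)/(\lambda^2+\nu)$ is convex and nonincreasing in $\nu$, so Jensen's inequality gives

$$
\lambda\Lambda(HH^\top/\lambda^2)=\lambda\sum_i\mu_i\frac{1+\nu_i}{\lambda^2+\nu_i}
\ge l\,\frac{1+u}{2\sqrt u}=\frac l{\sqrt{4\eta(1-\eta)}}. \tag{32}
$$

Inserting (31) and (32) into (30) proves (4). In particular, $C\le[2+o(1)]\sqrt{1-\eta}$ as $\eta\to1$, uniformly over all systems (5) without feedback. The model (17) with $w=1$ shows that the prefactor 2 is optimal.

## V. Conclusion

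For stationary linear bipartite systems with nondegenerate noise, we have obtained the optimal upper bound on the sensory capacity at given $\eta\ge1/2$ and given $\sigma_{\rm x}/l$. Two variables suffice to approach this bound. Hence, for an equilibrium signal without feedback, no linear memory can move a sensor beyond the curve $C=2\sqrt{\eta(1-\eta)}$ in the region $\eta\ge1/2$.

Dissipation in the signal does allow a sensor to cross this curve. Without feedback the gain is limited. Near $\eta=1/2$ the smallest possible value of $1-C$ changes from quadratic to cubic order in $\eta-1/2$, while near $\eta=1$ the largest capacity is unchanged to leading order.

We have not determined the exact boundary for driven signals without feedback, and the constant $1/9$ in (3) is not optimal. It also remains open which nonlinear Langevin systems obey similar bounds.

## Appendix A: Convexity of $\Psi$

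Consider first the open region where $\Psi>0$, i.e., $u<1$ and $\tau<\varphi(u)$. There $\Psi=\varphi g-1/(1+\tau)$, with $g\equiv1/[\tau(1+\tau)]$. The second derivatives are

$$
\Psi_{uu}=\frac g{2u^3},\qquad
\Psi_{u\tau}=\frac{1-u^2}{4u^2}(1+2\tau)g^2,
$$

$$
\Psi_{\tau\tau}=2g^3\left[\varphi\,(1+3\tau+3\tau^2)-\tau^3\right]\ge2\varphi g^3(1+\tau)(1+2\tau),
$$

where we used $\tau<\varphi$. The determinant of the Hessian is therefore at least

$$
\frac{(1-u)^2(1+2\tau)g^4}{16u^4}\left[4(1+\tau)-(1+u)^2(1+2\tau)\right].
$$

The bracket is affine in $\tau$. It equals $4-(1+u)^2>0$ at $\tau=0$ and $(1+u)^2(1-u^2)/(2u)>0$ at $\tau=\varphi$. Hence the Hessian is positive definite in this region.

Now restrict $\Psi$ to a line segment in $(0,\infty)^2$. It is continuous, nonnegative, and convex on every interval where it is positive. Such an interval cannot lie between two zeros, so the zeros, if there are any, form an interval. On either side of this interval $\Psi$ is convex and increases away from it. Thus $\Psi$ is convex on the whole segment.

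## Appendix B: Transfer entropy rate in Fourier space

Let $G=0$ and $A_{\rm f}\equiv A+PK^\top K/2$. Equation (10) gives $A_{\rm f}P+PA_{\rm f}^\top>0$, so $A_{\rm f}$ is stable. By (11), its trace is ${\rm tr}\,A+2\mathcal T$.

The spectrum is $S=K(i\omega+A)^{-1}(-i\omega+A^\top)^{-1}K^\top$. Multiplying out and using (10), we find

$$
I+S=WW^\dagger,\qquad W\equiv I+\tfrac12K(i\omega+A)^{-1}PK^\top .
$$

Consequently,

$$
\det(I+S)=\frac{|\det(i\omega+A_{\rm f})|^2}{|\det(i\omega+A)|^2}. \tag{B1}
$$

For a real $n\times n$ matrix $X$ with eigenvalues $\lambda_j$, integration of the individual factors gives

$$
\frac1{2\pi}\int\ln\frac{|\det(i\omega+X)|^2}{\omega^{2n}}\,{\rm d}\omega
=\sum_j|{\rm Re}\,\lambda_j|\ge{\rm tr}\,X, \tag{B2}
$$

with equality for stable $X$. Equations (B1) and (B2) prove (16).

In the reversed process the sensor has spectral density $2Y/\omega^2$. This matrix is the transpose of the forward spectral density $2(i\omega+B)^{-1}(I+S)(-i\omega+B^\top)^{-1}$. Therefore,

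$$
\det Y=\frac{\omega^{2n_{\rm y}}|\det(i\omega+A_{\rm f})|^2}{|\det(i\omega+\mathbf M)|^2},
$$

which is positive for $\omega\ne0$.

Adding $E$ to the lower block row of $\tilde{\mathbf M}$ cancels that row. Since $\tilde{\mathbf M}$ is similar to $\mathbf M^\top$, the matrix determinant lemma gives

$$
\det(I+m)=\frac{(i\omega)^{n_{\rm y}}\det(i\omega+2Q^{-1}-A)}{\det(i\omega+\mathbf M)} .
$$

The eigenvalues of $Y^{-1/2}\chi\chi^\dagger Y^{-1/2}$ lie in $[0,1]$. Applying $s\le-\ln(1-s)$ to them, we obtain

$$
\gamma^2\le\ln\frac{\det Y}{|\det(I+m)|^2}
=\ln\frac{|\det(i\omega+A_{\rm f})|^2}{|\det(i\omega+2Q^{-1}-A)|^2}.
$$

By (8), ${\rm tr}(2Q^{-1}-A)={\rm tr}\,A+2l$. Integration with (B2) proves (26).

## Appendix C: Inequality at fixed frequency

To prove (28), define

$$
q\equiv a(\omega^2+Z^2)^{-1},\qquad m_0\equiv-q(a^\top-i\omega),\qquad
\chi_0\equiv2qc,\qquad\beta\equiv{\rm tr}\,aq^\top .
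$$

Multiplying (25) by $-q^\top$ from the right and taking the trace gives

$$
{\rm tr}\,mm_0^\dagger+{\rm tr}\,\chi\chi_0^\dagger=\beta .
$$

Since $q$ is real, ${\rm tr}\,q(a^\top-a)q^\top=0$. Hence $|m_0|^2+\epsilon^2|\chi_0|^2={\rm tr}\,q(\omega^2+Z^2)q^\top=\beta$. With $r^2\equiv|m-m_0|^2+|\chi|^2$, these two identities yield

$$
|m|^2+|\chi|^2=\beta+r^2+\epsilon^2|\chi_0|^2-2\,{\rm Re}\,{\rm tr}\,\chi\chi_0^\dagger. \tag{C1}
$$

The Cauchy–Schwarz and triangle inequalities give

$$
|{\rm tr}\,\chi\chi_0^\dagger|\le\gamma\,|Y^{1/2}\chi_0|
=\gamma\,|(I+m,\chi)^\dagger\chi_0|
\le\gamma\left(\|I+m_0\|\,|\chi_0|+\|\chi_0\|\,r\right).
$$

Completing the squares in $r$ and $|\chi_0|$ in (C1), we obtain

$$
|m|^2+|\chi|^2\ge\beta-\gamma^2\left(\epsilon^{-2}\|I+m_0\|^2+\|\chi_0\|^2\right). \tag{C2}
$$

To bound the two operator norms, let

$$
V\equiv\begin{pmatrix}a\\2\epsilon c^\top\\\omega I\end{pmatrix},\qquad V^\top V=\omega^2+Z^2 .
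$$

The reflection $U\equiv I-2V(V^\top V)^{-1}V^\top$ is orthogonal. Its first block row is

$$
(U_{11},U_{12},U_{13})=(I-2qa^\top,\ -2\epsilon\chi_0,\ -2\omega q).
$$

It follows that $\|\chi_0\|\le1/(2\epsilon)$. Moreover, $I+m_0=(I+U_{11}-iU_{13})/2$ and $\|U_{11}-iU_{13}\|\le\sqrt2$, so $\|I+m_0\|\le(1+\sqrt2)/2$. The bracket in (C2) is thus at most $(4+2\sqrt2)/(4\epsilon^2)<7/(4\epsilon^2)$, which proves (28).
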